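\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Spectral Sparsifiers that Preserve Simple Connectivity\\
Can Require $\Omega(n^{5/2})$ Triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spectral sparsifier of a connected graph is again connected. Osting, Palande and Wang showed that the up Laplacian of a $2$-dimensional simplicial complex on $n$ vertices can be approximated by a reweighted subcomplex with all of the edges and only $O(n^2\log n/\epsilon^2)$ triangles. Such a sparsifier retains the first real homology group. It is natural to ask whether a sparsifier of comparable size can always retain simple connectivity.

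We show that it cannot. For all large $n$, we construct a simply connected $2$-complex on $n$ vertices that has $\Omega(n^{5/2})$ triangles and ceases to be simply connected when any one of them is removed. This order is best possible. For fixed $i$ and $n^{-1/2}\le\epsilon\le 1/2$, we deduce the worst-case number of $i$-simplices needed by an $(i-1)$-connected $\epsilon$-sparsifier of an $(i-1)$-connected $i$-complex. It is $\Theta(n^i/\epsilon^2)$ for $i\neq2$ and $\Theta(n^{5/2}+n^2/\epsilon^2)$ for $i=2$. Finally, we construct simply connected Vietoris--Rips complexes of finite metric spaces, with $n_1$ edges, in which $\Omega(n_1^{6/5})$ triangles are each necessary for simple connectivity.
\end{abstract}

\section{Introduction}

Sparsification replaces a large combinatorial model by a smaller one with nearly the same properties. For graphs, the most basic of these properties is connectivity, and it is cheap to keep: every connected graph on $n$ vertices has a spanning tree with $n-1$ edges. Spielman and Srivastava~\cite{SS} showed that $O(n\log n/\epsilon^2)$ reweighted edges preserve the whole Laplacian quadratic form up to a factor $1\pm\epsilon$. Batson, Spielman and Srivastava~\cite{BSS} removed the logarithm, and their bound is optimal up to a constant factor~\cite{BSS,ST}. For graphs, then, connectivity never costs more than the spectrum.

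\para{Sparsifiers in higher dimensions.}
Osting, Palande and Wang~\cite{OPW} extended sampling by effective resistance to simplicial complexes. If a complex has $n_{i-1}$ simplices of dimension $i-1$, their algorithm keeps the $(i-1)$-skeleton and $O(n_{i-1}\log n_{i-1}/\epsilon^2)$ of the $i$-simplices, and it approximates the up Laplacian. Faster sampling is studied in~\cite{SSGT}, and other forms of higher-dimensional sparsification in~\cite{NR}. The authors of~\cite{OPW} ask how spectral sparsification relates to homological sparsification, and how generalized effective resistance relates to minimum spanning objects.

A spectral sparsifier preserves the kernel of the up Laplacian, and hence real homology in degree $i-1$. We determine how far this guarantee can be strengthened toward $(i-1)$-connectivity. The main case is $i=2$, where the question is the following analogue of the spanning tree problem. \emph{If all edges of a simply connected complex on $n$ vertices are kept, how many triangles are needed to keep it simply connected?}

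\para{Fundamental groups of dense complexes.}
Brown, Erd\H{o}s and S\'os~\cite{BES} proved that the largest $2$-complexes on $n$ vertices with no triangulated sphere have $\Theta(n^{5/2})$ triangles. A triangle in a sphere is redundant, so $O(n^{5/2})$ triangles always suffice. Their lower bound does not answer our question, since a triangle can be redundant without lying in an embedded sphere.

The same exponent appears for random complexes, which become simply connected at $n^{5/2+o(1)}$ triangles~\cite{BHK,LP}. This limits uniform sampling from the complete complex. It does not limit other methods, because the complete complex contains a contractible cone with all of the edges and $\binom{n-1}{2}$ triangles.

Dense aspherical complexes, such as those obtained from~\cite{CF}, have no redundant triangles. However, a simply connected aspherical $2$-complex is contractible, so it has at most $\binom{n-1}{2}$ triangles. We know of no earlier simply connected examples that need more than $O(n^2)$ triangles.

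\para{Contributions.}
Throughout, a sparsifier is a reweighted subcomplex with the same $(i-1)$-skeleton, as in~\cite{OPW}.
\begin{itemize}
\item Our main result is a simply connected $2$-complex on $n$ vertices with $\Omega(n^{5/2})$ triangles, none of which can be removed without losing simple connectivity; see Theorem~\ref{thm:main}. Thus no choice of sampling rule or weights extends the bound of~\cite{OPW} to simply connected sparsifiers.
\item For each fixed $i$ and $n^{-1/2}\le\epsilon\le1/2$, we determine up to a constant factor the worst-case size of an $\epsilon$-sparsifier that preserves $(i-1)$-connectivity. Dimension two is the only one in which connectivity can cost more than the spectrum; see Corollary~\ref{cor:size}.
\item We prove a lower bound of $\Omega(n_1^{6/5})$ triangles for simply connected Vietoris--Rips complexes of finite metric spaces, where $n_1$ is the number of edges; see Theorem~\ref{thm:rips}.
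\end{itemize}

The main construction has three steps. We first pack discs of total area $\Omega(n^{5/2})$ and total perimeter $O(n^2)$ into a nonpositively curved complex. Their boundaries give a single word of length $O(n^2)$ that detects the removal of any one of their triangles. We then add relations that kill the fundamental group exactly when this word is trivial. This step adapts Rabin's proof of the Adian--Rabin theorem~\cite{Rabin,LS}, which uses an idea of Higman~\cite{Higman}. Last, we realize these relations with only $O(n)$ new vertices. The idea of reusing vertices while keeping edges distinct appears in work of Newman~\cite{Newman} and of Frick and Superdock~\cite{FS}.

Section~\ref{sec:background} fixes notation and states the results that we cite. Section~\ref{sec:upper} derives the upper bounds from known tools. Section~\ref{sec:lower} contains the main construction, and Section~\ref{sec:consequences} its consequences. We close with open questions in Section~\ref{sec:discussion}.

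\section{Background}
\label{sec:background}

\para{Simplicial complexes.}
All complexes are finite and simplicial. We write $n_j$ for the number of $j$-simplices of $K$, $n=n_0$ for the number of vertices, and $K^{(j)}$ for the $j$-skeleton. A complex is \emph{$j$-connected} if it is connected and its homotopy groups $\pi_1,\dots,\pi_j$ vanish. In a $2$-complex, the \emph{link} of a vertex $v$ is the graph on the neighbors of $v$ whose edges are the pairs that form a triangle with $v$.

For a triangle $t$ of a $2$-complex $K$, the complex $K-t$ is obtained by deleting $t$ and keeping its edges. We define $K-T$ likewise for a set $T$ of triangles. Suppose that $K$ is simply connected. We call $t$ \emph{essential} if $\pi_1(K-t)\ne1$, and \emph{strongly essential} if $\pi_1(K-t)$ contains a free group of rank two.

If $J\subseteq J'$ are connected and have the same $1$-skeleton, then $\pi_1(J)\to\pi_1(J')$ is onto. Hence a simply connected subcomplex $J\supseteq K^{(1)}$ contains every essential triangle of $K$. Free subgroups lift along surjections, so strongly essential triangles of $K$ remain strongly essential in $J$.

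\para{Spectral sparsifiers.}
Let $K$ be an oriented $i$-complex with positive weights $w$ on its $i$-simplices. As in~\cite[Section~3]{OPW}, the $(i-1)$-simplices have weight one. The up Laplacian is then
\[
\Lcal_K=\sum_{\dim\sigma=i}w(\sigma)\,(\partial\sigma)(\partial\sigma)^T ,
\]
where $\partial\sigma\in\{0,\pm1\}^{n_{i-1}}$ is the boundary vector of $\sigma$. For $0<\epsilon<1$, an \emph{$\epsilon$-sparsifier} of $K$ is a complex $K^{(i-1)}\subseteq J\subseteq K$, with new positive weights on its $i$-simplices, such that
\[
(1-\epsilon)\Lcal_K\preceq\Lcal_J\preceq(1+\epsilon)\Lcal_K .
\]
Its \emph{size} is its number of $i$-simplices.

\begin{theorem}[\cite{BSS}]
\label{thm:bss}
Let $B=\sum_j v_jv_j^T$ be a real matrix of rank $r$, and let $0<\delta<1$. There are $s_j\ge0$, at most $\lceil4r/\delta^2\rceil$ of them nonzero, such that $(1-\delta)B\preceq\sum_js_jv_jv_j^T\preceq(1+\delta)B$.
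\end{theorem}

\para{Edge groups.}
Let $X$ be a $2$-complex in which some edges may be \emph{marked}. Its \emph{edge group} $\Gamma(X)$ has one generator $g_{uv}=g_{vu}^{-1}$ for each edge. It has a relator $r_t=g_{uv}g_{vz}g_{zu}$ for each triangle $t=\{u,v,z\}$, and a relator $g_{uv}$ for each marked edge. Edges are unmarked unless we say otherwise.

Form $\widehat X$ by adding a vertex $o$, an edge $ov$ for every vertex $v$, and a triangle $\{o,u,v\}$ for every marked edge $uv$. The edges at $o$ form a spanning tree, so the usual presentation of the fundamental group gives
\begin{equation}
\label{eq:edgegroup}
\pi_1(\widehat X,o)\cong\Gamma(X).
\end{equation}
Suppose that $D\subseteq X$ is a triangulated disc. In the free group on the edges, the boundary word of $D$ is a product of conjugates of the words $r_t^{\pm1}$, with exactly one factor for each triangle $t$ of $D$~\cite[Section~V.1]{LS}.

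\para{Nonpositive curvature.}
We use the following consequence of Gromov's link condition and the Cartan--Hadamard theorem, applied with equilateral triangles.

\begin{theorem}[{\cite[Chapters II.4 and II.5]{BH}}]
\label{thm:npc}
Let $X$ be a connected complex of dimension at most two in which every link has girth at least six. Then $\pi_2(X)=0$ and $\pi_1(X)$ is torsion-free.
\end{theorem}

\para{HNN extensions and amalgams.}
The following facts are in~\cite[Section~IV.2]{LS}. Both factors embed in an amalgamated free product. If $\varphi\colon A\to A'$ is an isomorphism between subgroups of $G$, then $G$ embeds in the HNN extension $\langle G,s\mid s^{-1}xs=\varphi(x),\ x\in A\rangle$. Britton's lemma says that a word that involves $s$ and represents the identity contains a subword $s^{-1}xs$ with $x\in A$, or $sxs^{-1}$ with $x\in A'$. In particular:
\begin{itemize}
\item[(F)] If no nonzero power of $g\in G$ lies in $A\cup A'$, then $g$ and $s$ freely generate a free subgroup of the HNN extension.
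\end{itemize}

\section{Sparsification that preserves connectivity}
\label{sec:upper}

\para{Sparsification algorithm.}
Algorithm~\ref{alg} starts from a spectral sparsifier and restores, with small weights, enough simplices to repair its topology. The analysis combines Theorem~\ref{thm:bss}, the determinant bound used by Kalai~\cite{Kalai}, and the counting argument of~\cite{BES}. A \emph{bipyramid} is the triangulated sphere obtained by joining a cycle to each of two further vertices.

\begin{algorithm}[ht]
\caption{Sparsification with topological repair}
\label{alg}
\KwData{A weighted $i$-complex $K$, with $i\ge1$, and $0<\epsilon<1$.}
\KwResult{An $\epsilon$-sparsifier $J$ of $K$.}
1. Let $J$ be the $(\epsilon/2)$-sparsifier given by Theorem~\ref{thm:bss}.\\
2. Let $S$ be a maximal set of $i$-simplices with linearly independent boundaries. While some $\partial\sigma$ is not an integer combination of the boundaries of simplices in $S$, add $\sigma$ to $S$.\\
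3. If $i\ne2$, let $T=\varnothing$. If $i=2$, let $T$ be the set of all triangles, and while $T$ contains a bipyramid, delete one triangle of that bipyramid from $T$.\\
4. For each $\sigma\in S\cup T$, increase its weight in $J$ by $\epsilon w(\sigma)/2$, inserting it if necessary.
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Algorithm~\ref{alg} returns an $\epsilon$-sparsifier $J$ of size at most
\[
\Big(\frac{17}{\epsilon^2}+1+\frac12\log_2(i+1)\Big)n_{i-1}+|T|,
\]
where $T=\varnothing$ for $i\neq2$ and $|T|\le n^{5/2}/2$ for $i=2$. If $K$ is $(i-1)$-connected, then so is $J$. Moreover, $H_{i-1}(J;\Z)=H_{i-1}(K;\Z)$, and this equality holds even if $T$ is left out.
\end{theorem}

\begin{proof}
Let $r\le n_{i-1}$ be the rank of $\Lcal_K$. Step~1 keeps at most $17r/\epsilon^2$ simplices. Step~4 adds a matrix between $0$ and $(\epsilon/2)\Lcal_K$, so $J$ is an $\epsilon$-sparsifier.

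Let $\Lambda$ be the lattice generated by all the vectors $\partial\sigma$. Its covolume in its span is at least one, since its Gram determinant is a positive integer. By Hadamard's inequality, the initial set $S$ generates a sublattice of index at most $(i+1)^{r/2}$. Each addition at least halves the index, so in the end $|S|\le r+\frac r2\log_2(i+1)$. The boundaries of the final $S$ generate $\Lambda$, which proves the claim on homology.

For $i=1$, this claim shows that $J$ is connected if $K$ is. For $i\ge3$, the complex $J$ has the same $2$-skeleton as $K$ and the same homology in all degrees below $i$. By the Hurewicz theorem, it is $(i-1)$-connected if $K$ is.

Let $i=2$. When a triangle of a bipyramid is deleted, its boundary still bounds the rest of the bipyramid. Hence Step~3 does not change the fundamental group of $K^{(1)}\cup T$, and $J$ is simply connected if $K$ is. For a pair of vertices $e$, let $d(e)$ be the number of triangles of the final $T$ that contain $e$. For any two vertices $u,v$, the pairs $e$ with $e\cup\{u\},e\cup\{v\}\in T$ form a forest. Therefore $\sum_e\binom{d(e)}2\le n\binom n2$. By convexity, the mean $\bar d=3|T|/\binom n2$ satisfies $\bar d(\bar d-1)\le2n$. Thus $\bar d\le3\sqrt n$ and $|T|\le n^{5/2}/2$.
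\end{proof}

\para{The cost of the spectrum.}
As for graphs~\cite{BSS}, the factor $1/\epsilon^2$ is necessary.

\begin{proposition}
\label{prop:spectral}
Let $K$ be the complete $i$-complex on $n\ge2i$ vertices with unit weights, and let $n^{-1/2}\le\epsilon\le1/2$. Every $\epsilon$-sparsifier of $K$ has size at least $\binom ni\big/\big(16(i+2)^3\epsilon^2\big)$.
\end{proposition}

\begin{proof}
Let $J$ be an $\epsilon$-sparsifier. Each row of $\Lcal_K$ has absolute sum $(i+1)(n-i)$, so $\|\Lcal_J-\Lcal_K\|\le\epsilon(i+1)n$. Fix an $(i-1)$-simplex $f$. Let $u$ list the weights in $J$ of the $n-i$ simplices $\sigma\supsetneq f$, with $u_\sigma=0$ for $\sigma\notin J$. Row $f$ of $\Lcal_J-\Lcal_K$ contains the numbers $\pm(u_\sigma-1)$ in distinct positions. Hence
\[
\|u\|_2\le\epsilon(i+1)n+\sqrt n\le\epsilon(i+2)n,
\qquad
\|u\|_1=\Lcal_J(f,f)\ge(1-\epsilon)(n-i)\ge n/4 .
\]
By the Cauchy--Schwarz inequality, $u$ has at least $1/(16(i+2)^2\epsilon^2)$ nonzero entries. Summing over $f$ counts each $i$-simplex of $J$ exactly $i+1$ times.
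\end{proof}

\section{Simply connected complexes with many essential triangles}
\label{sec:lower}

We now show that the term $n^{5/2}$ in Theorem~\ref{thm:upper} cannot be avoided.

\begin{theorem}
\label{thm:main}
There is a constant $c_0>0$ such that, for all sufficiently large $n$, there is a simply connected $2$-complex $K$ on $n$ vertices with complete $1$-skeleton in which every triangle is essential and at least $c_0n^{5/2}$ triangles are strongly essential.
\end{theorem}

In particular, if $K^{(1)}\subseteq J\subseteq K$ and $J$ has fewer than $c_0n^{5/2}$ triangles, then $\pi_1(J)$ contains a nonabelian free group.

\subsection{Packing large discs into a nonpositively curved complex}

\para{The complex.}
Let $p\ge7$ be prime, and put $(\alpha_0,\alpha_1,\alpha_2)=(1,2,-3)$. These elements of $\F_p$ are distinct and nonzero, and their sum is zero. The complex $Y_p$ has vertex set $\Z_3\times\F_p^2$. We call the first coordinate of a vertex its \emph{color}, and we join any two vertices of different colors by an edge. For $u=(k,x,y)$ and $v=(k+1,x',y')$, define
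\[
\omega(u,v)=\alpha_k\big(y'-y-(x'-x)^2\big).
\]
Vertices $v_0,v_1,v_2$ of colors $0,1,2$ span a triangle exactly when
\begin{equation}
\label{eq:triangle}
\omega(v_0,v_1)+\omega(v_1,v_2)+\omega(v_2,v_0)=0 .
\end{equation}
Excluding $4$-cycles by a quadratic equation is a classical device; compare~\cite{BES}. The coefficients here are chosen to produce the discs in part (b) below.

\begin{lemma}
\label{lem:discs}
The complex $Y_p$ has $3p^2$ vertices and $3p^4$ edges, and the following hold.
\begin{enumerate}
\item[(a)] Every link of $Y_p$ has girth at least six.
\item[(b)] $Y_p$ contains $\binom p3$ triangulated discs, no two sharing a triangle, each with $2(p-1)^2$ triangles and $4(p-1)$ boundary edges.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The link of a vertex of color $k-1$ is bipartite, so it suffices to exclude $4$-cycles. By~\eqref{eq:triangle}, the vertices $(k,x,y)$ and $(k+1,x',y')$ are adjacent in this link exactly when
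\begin{equation}
\label{eq:link}
(\alpha_{k-1}-\alpha_k)y+(\alpha_k-\alpha_{k+1})y'+2\alpha_kxx'+f(x)+h(x')=0,
\end{equation}
where the functions $f$ and $h$ depend only on the chosen vertex. Suppose that both $(k,x_1,y_1)$ and $(k,x_2,y_2)$ are adjacent to both $(k+1,x_1',y_1')$ and $(k+1,x_2',y_2')$. The alternating sum of the four equations is
\[
2\alpha_k(x_1-x_2)(x_1'-x_2')=0.
\]
If $x_1=x_2$, then~\eqref{eq:link} gives $y_1=y_2$. If $x_1'=x_2'$, it gives $y_1'=y_2'$. In either case two of the four vertices coincide.

(b) Let $Q$ be the square grid with vertex set $\{0,\dots,p-1\}^2$, with every unit square cut along its diagonal of direction $(1,1)$. It is a disc with $2(p-1)^2$ triangles and $4(p-1)$ boundary edges.

Choose $\tau\in\F_p$ and a three-element set $A=\{d_1,d_2,d_3\}\subset\F_p$ with sum zero, fixing one ordering for each such set. There are $(p-1)(p-2)/6$ choices of $A$, and hence $\binom p3$ pairs $(A,\tau)$. Put
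\[
\mu=\tfrac13(d_1^2+d_2^2+d_3^2),\qquad P_j=(d_j,\,d_j^2-\mu),\qquad(\beta_0,\beta_1,\beta_2)=(0,5,1).
\]
Then $P_1+P_2+P_3=0$. Map the vertices of $Q$ to $Y_p$ by
\[
\phi_{A,\tau}(\xi,\eta)=\big(k,\ \xi P_1+\eta P_2+(0,\tau\beta_k)\big),
\qquad k=\xi+\eta \bmod 3 .
\]
This map is injective, because
\[
\det(P_1,P_2)=(d_2-d_1)(d_1d_2+\mu)=\tfrac13(d_2-d_1)(d_3-d_1)(d_3-d_2)\neq0 .
\]

The boundary of each triangle of $Q$ can be traversed by the steps $(1,0)$, $(0,1)$ and $(-1,-1)$, in some order. Each step raises the color by one, and the three steps change $\xi P_1+\eta P_2$ by $P_1$, $P_2$ and $P_3$, respectively. So the image of the step that leaves color $k$ has
\[
\omega=\alpha_k\big(\tau(\beta_{k+1}-\beta_k)-\mu\big),
\]
whichever of the three steps it is. The sum over $k$ is $\tau(5-8+3)-\mu(1+2-3)=0$. Thus $\phi_{A,\tau}$ embeds $Q$ as a subcomplex of $Y_p$.

Finally, a triangle $\{v_0,v_1,v_2\}$ of the image determines $(A,\tau)$. The set $A$ consists of the increments of the coordinate $x$ along $v_0v_1$, $v_1v_2$ and $v_2v_0$. It determines $\mu$, and then $\omega(v_0,v_1)=5\tau-\mu$ determines $\tau$.
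\end{proof}

Together, these discs have at least $p^5/10$ triangles and total perimeter at most $p^4$.

\subsection{Killing a group when one word is trivial}

Let $G$ be a group with generators $x_1,\dots,x_N$, and let $\gamma$ be a word of length $|\gamma|$ in them. Define $G^\gamma$ by adding generators $a,b,c,s_1,\dots,s_N$ and the relations
\begin{equation}
\label{eq:rabin}
a=\gamma,\qquad a^{-1}ba=b^2,\qquad b^{-1}cb=c^2,\qquad c^{-1}s_jc=s_j^2,\qquad s_j^{-1}as_j=x_j
\end{equation}
for $1\le j\le N$. These relations have total length $|\gamma|+9N+11$, and they do not depend on the relations of $G$. The next lemma is a version of Rabin's construction; see~\cite[Section~IV.4]{LS}.

\begin{lemma}
\label{lem:rabin}
If $\gamma=1$ in $G$, then $G^\gamma$ is trivial. If $\gamma,x_1,\dots,x_N$ all have infinite order in $G$, then $G^\gamma$ contains a free group of rank two.
\end{lemma}

\begin{proof}
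If $\gamma=1$, then the relations~\eqref{eq:rabin}, read from left to right, kill $a$, $b$, $c$, every $s_j$ and every $x_j$.

In the second case, write $a$ for the element of $G$ represented by $\gamma$. The group
\[
G_1=\langle G,s_1,\dots,s_N\mid s_j^{-1}as_j=x_j\rangle
\]
is an iterated HNN extension along infinite cyclic subgroups, so it contains $G$. Killing $G$ maps $G_1$ onto the free group on the $s_j$. Hence the $s_j$ freely generate a subgroup $A\le G_1$, and $A\cap G=1$. The elements $s_j^2$ freely generate a subgroup of $A$, so
\[
G_2=\langle G_1,c\mid c^{-1}s_jc=s_j^2\rangle
\]
is an HNN extension of $G_1$. By (F), the elements $a$ and $c$ freely generate a subgroup of $G_2$.

Next, in the HNN extension $H_0=\langle b,c\mid b^{-1}cb=c^2\rangle$ of $\langle c\rangle$, the element $c$ has infinite order. Killing $c$ shows that $b$ has infinite order and that $\langle b\rangle\cap\langle c\rangle=1$. Therefore $H=\langle H_0,a\mid a^{-1}ba=b^2\rangle$ is an HNN extension of $H_0$. By (F), the elements $a$ and $c$ freely generate a subgroup of $H$.

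The presentation of $G^\gamma$ is that of the amalgam of $G_2$ and $H$ along these two free subgroups. In particular, $a$ and $c$ freely generate a subgroup of $G^\gamma$.
\end{proof}

\subsection{Realizing relations with few vertices}

Attaching discs on new vertices would cost a number of vertices proportional to the total length of the relations. We can afford only the square root of that length.

\begin{lemma}
\label{lem:realize}
Let $Y$ be a $2$-complex on $n$ vertices, and let $Z$ be a set of new generators. Let $\mathcal R$ be a list of nonempty words in $Z$ and the edge generators of $Y$, of total length $M\ge1$, in which every element of $Z$ occurs. Then there is a connected $2$-complex $K\supseteq Y$, with $O(n+\sqrt M)$ vertices and $O(n+M)$ simplices outside $Y$, such that
\[
\pi_1(K-T)\cong\langle\,\Gamma(Y-T),\,Z\mid\mathcal R\,\rangle
\]
for every set $T$ of triangles of $Y$.
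\end{lemma}

\begin{proof}
None of the choices below depends on $T$.

\emph{Step 1: words of length three.}
Add a generator $\iota$ with relator $\iota\iota\iota^{-1}$, and use $\iota$ to pad each short word to length three. Repeatedly replace each longer word $z_1z_2\cdots z_\ell$ by $z_1z_2y^{-1}$ and $yz_3\cdots z_\ell$, where $y$ is a new generator. These changes preserve the presented group. They leave $m\le M+1$ relators, each with exactly three letters.

\emph{Step 2: one triangle for each relator.}
Let $h=\lceil\sqrt m\rceil$. On the new vertex set $\Z_3\times\Z_h$, the $h^2$ triangles $\{(0,j),(1,k),(2,j+k)\}$ are pairwise edge-disjoint. Assign one of them to each relator, and let $X_0$ be the disjoint union of $Y$ with the complex formed by these $3h$ vertices and $m$ triangles. Write each relator around its triangle. If a side receives the letter $z^{\pm1}$, orient that side so that it reads $z$.

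For each generator $z$, list the oriented sides that read $z$. If $z$ is an edge generator of $Y$, put the corresponding oriented edge of $Y$ at the start of the list. Call two consecutive entries of a list a \emph{pair}. There are at most $3m$ pairs, and every edge belongs to at most two. The desired group is obtained from $\Gamma(X_0-T)$ by imposing $g_e=g_{e'}$ for every pair $(e,e')$.

\emph{Step 3: one ladder for each pair.}
Let $\nu=n+3h$, and add a \emph{pool} of $40\nu$ new vertices. We treat the pairs one at a time. Given the pair $(u_0v_0,\,u_3v_3)$, choose four distinct pool vertices $u_1,v_1,u_2,v_2$ that are so far adjacent neither to one another nor to any of $u_0,v_0,u_3,v_3$. For $j=0,1,2$, add the triangles
\[
\{u_j,v_j,v_{j+1}\},\qquad\{u_j,u_{j+1},v_{j+1}\},
\]
and mark the edges $u_ju_{j+1}$ and $v_jv_{j+1}$.

This ladder has eleven new edges. They are distinct even if the two edges of the pair share a vertex, and by the choice of vertices no other ladder uses them. Once the six marked edges are set equal to $1$, the six triangles give the relations
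\[
g_{u_jv_j}=g_{u_jv_{j+1}}=g_{u_{j+1}v_{j+1}}\qquad(j=0,1,2).
\]
Eliminating the other five new generators leaves exactly the relation $g_{u_0v_0}=g_{u_3v_3}$.

We check that the four vertices can always be chosen. A vertex of $X_0$ lies on fewer than $\nu$ edges of $X_0$, so it takes part in fewer than $2\nu$ ladders and has fewer than $8\nu$ neighbors in the pool. Hence at least $8\nu$ pool vertices are adjacent to none of $u_0,v_0,u_3,v_3$. Each ladder has five edges inside the pool, so the pool spans at most $15m\le2\nu^2$ edges. The expected number of edges spanned by a random four-element set of available vertices is therefore at most $12\nu^2/\binom{8\nu}2<1$. Some such set spans no edge.

Let $X$ be the final marked complex, and put $K=\widehat X$. It has $41\nu+1$ vertices and $O(\nu+m)$ simplices outside $Y$. By~\eqref{eq:edgegroup}, $\pi_1(K-T)\cong\Gamma(X-T)$, which is the desired group.
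\end{proof}

\subsection{Assembling the complex}

\begin{proposition}
\label{prop:assemble}
Let $Y$ be a $2$-complex with $n$ vertices and $n_1$ edges in which every link has girth at least six. Let $D_1,\dots,D_r\subseteq Y$ be triangulated discs of total perimeter $\ell$, no two sharing a triangle. Then there is a simply connected $2$-complex $K\supseteq Y$, with $O(n+\sqrt\ell)$ vertices and $O(n+n_1+\ell)$ simplices outside $Y$, in which every triangle of every $D_j$ is strongly essential.
\end{proposition}

\begin{proof}
Let $x_1,\dots,x_{n_1}$ be the edge generators of $Y$, and let $\gamma$ be the product of the boundary words of $D_1,\dots,D_r$. Apply Lemma~\ref{lem:realize} to the relations~\eqref{eq:rabin}, with $M=\ell+9n_1+11$. Since $n_1\le n^2$, the resulting complex $K$ has the stated size. For every triangle $t$ of $Y$,
\[
\pi_1(K)\cong\Gamma(Y)^\gamma,\qquad\pi_1(K-t)\cong\Gamma(Y-t)^\gamma .
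\]
Each boundary word is trivial in $\Gamma(Y)$, so $K$ is simply connected by Lemma~\ref{lem:rabin}.

Now let $t$ be a triangle of one of the discs. By the same lemma, it suffices to show that $\gamma$ and the edge generators have infinite order in $\Gamma(Y-t)$. For the edge generators, this follows from the homomorphism $g_{uv}\mapsto v-u$ to the free abelian group on the vertices.

The word $\gamma$ is a product of conjugates of triangle relators and their inverses, in which $r_t^{\pm1}$ occurs exactly once. All the other factors are trivial in $\Gamma(Y-t)$, so $\gamma$ is conjugate there to $r_t^{\pm1}$. Since $Y$ has no marked edges, both $\widehat Y$ and $\widehat Y-t$ satisfy the hypothesis of Theorem~\ref{thm:npc}. Suppose that $r_t$ were trivial in $\Gamma(Y-t)\cong\pi_1(\widehat Y-t)$. Then $t$ would be attached along a null-homotopic loop, and $\widehat Y$ would be homotopy equivalent to $(\widehat Y-t)\vee S^2$. This contradicts $\pi_2(\widehat Y)=0$. Thus $\gamma$ is a nontrivial element of a torsion-free group.
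\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:assemble} to $Y_p$ and the discs of Lemma~\ref{lem:discs}. We obtain a simply connected complex with at most $Cp^2$ vertices and at least $p^5/10$ strongly essential triangles, where $C$ is an absolute constant. For large $n$, Bertrand's postulate gives a prime $p\ge7$ with $\frac12\sqrt{n/C}\le p\le\sqrt{n/C}$. Then $p^5/10\ge c_0n^{5/2}$ for an absolute constant $c_0>0$.

Attach pendant edges until there are exactly $n$ vertices. While the $1$-skeleton is incomplete, choose a path $u,v,z$ with $u$ and $z$ nonadjacent, and add the edge $uz$ and the triangle $\{u,v,z\}$. Each of these operations is the inverse of an elementary collapse, and it remains so if one of the original triangles is deleted. The complex therefore stays simply connected, and its strongly essential triangles stay strongly essential.

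Finally, pass to an inclusion-minimal simply connected subcomplex with the same $1$-skeleton. All of its triangles are essential. As noted in Section~\ref{sec:background}, it contains the strongly essential triangles above, and they remain strongly essential.
\end{proof}

\section{Consequences for spectral sparsification}
\label{sec:consequences}

\para{The optimal size in every dimension.}
Let $s_i(n,\epsilon)$ be the least $s$ such that every $(i-1)$-connected weighted $i$-complex on $n$ vertices has an $(i-1)$-connected $\epsilon$-sparsifier of size at most $s$.

\begin{corollary}
\label{cor:size}
Fix $i\ge1$. For sufficiently large $n$ and $n^{-1/2}\le\epsilon\le1/2$,
\[
s_i(n,\epsilon)=
\begin{cases}
\Theta(n^i/\epsilon^2)&\text{if } i\ne2,\\
\Theta(n^{5/2}+n^2/\epsilon^2)&\text{if } i=2,
\end{cases}
\]
with constants depending only on $i$. The lower bounds hold for complexes with unit weights.
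\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. The complete $i$-complex is $(i-1)$-connected, so Proposition~\ref{prop:spectral} gives $s_i(n,\epsilon)=\Omega(n^i/\epsilon^2)$. Theorem~\ref{thm:main} gives $s_2(n,\epsilon)\ge c_0n^{5/2}$.
\end{proof}

\para{Effective resistance of essential triangles.}
The generalized effective resistance of a simplex $\sigma$ is $R(\sigma)=(\partial\sigma)^T\Lcal_K^{+}(\partial\sigma)$, and the algorithm of~\cite{OPW} samples $\sigma$ in proportion to $w(\sigma)R(\sigma)$. An edge of a graph is a bridge exactly when this score equals one. Essential triangles behave differently. For any positive weights on the complex of Theorem~\ref{thm:main}, the scores sum to $\operatorname{rank}\Lcal_K\le n^2/2$. Hence at least half of its triangles have score at most $n^{-1/2}/c_0$, although all of them are essential.

\para{Vietoris--Rips complexes.}
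A complex is \emph{flag} if every clique of its $1$-skeleton is a simplex. A connected flag complex is the Vietoris--Rips complex, at scale one, of its vertex set with the graph metric. A polynomial gap over the bound of~\cite{OPW} persists in this class.

\begin{theorem}
\label{thm:rips}
There is a constant $c_1>0$ such that, for infinitely many $n_1$, there is a simply connected $2$-dimensional flag complex with $n_1$ edges and at least $c_1n_1^{6/5}$ strongly essential triangles.
\end{theorem}

\begin{proof}
Define a graph on the pairs $(u,z)$, where $u$ is a vertex of $Y_p$ and $z\in\F_p$. Whenever the color of $v$ is one more than that of $u$, join $(u,z)$ to $(v,z+\omega(u,v))$. Let $Y'$ be the flag complex of this tripartite graph. By~\eqref{eq:triangle}, its triangles are exactly the lifts of the triangles of $Y_p$, so $Y'\to Y_p$ is a $p$-sheeted covering. Its links therefore have girth at least six, and each disc of Lemma~\ref{lem:discs} lifts to $p$ disjoint discs.

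The complex $Y'$ has $3p^3$ vertices and $3p^5$ edges. The lifted discs have at least $p^6/10$ triangles and total perimeter at most $p^5$. Proposition~\ref{prop:assemble} gives a simply connected $K\supseteq Y'$, with $O(p^5)$ simplices outside $Y'$, in which all of these triangles are strongly essential.

Let $K'$ be the barycentric subdivision of $K$ relative to $Y'$. Besides the vertices of $Y'$, it has a vertex $b_\sigma$ for each simplex $\sigma\in K\setminus Y'$. Its simplices are the nonempty sets
\[
\rho\cup\{b_{\sigma_1},\dots,b_{\sigma_k}\},
\qquad\rho\in Y'\cup\{\varnothing\},\quad k\ge0,\quad\rho\subset\sigma_1\subsetneq\dots\subsetneq\sigma_k .
\]
Consider a clique of $K'$. Its vertices in $Y'$ form a clique of $Y'$, and hence a set $\rho\in Y'\cup\{\varnothing\}$. Its other vertices correspond to pairwise nested simplices that contain $\rho$. Thus $K'$ is flag. It has $\Theta(p^5)$ edges, and the subdivision changes neither the underlying space nor the triangles of $Y'$.
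\end{proof}

\section{Discussion}
\label{sec:discussion}

We have determined the worst-case cost of preserving $(i-1)$-connectivity during spectral sparsification. In every fixed dimension, integral homology in degree $i-1$ can be kept with $O(n_{i-1})$ extra simplices. Simple connectivity can require $\Omega(n_1^{5/4})$ triangles, however coarse the spectral approximation is. Our lower bounds concern subcomplexes. If triangles outside $K$ were allowed, a cone would restore simple connectivity in Theorem~\ref{thm:main} with $O(n^2)$ triangles. Two questions remain open.

\para{Geometric complexes.}
We do not know whether the exponent $6/5$ in Theorem~\ref{thm:rips} is optimal. That theorem also uses general finite metric spaces. Can a simply connected Vietoris--Rips complex of points in a Euclidean space of fixed dimension require a number of triangles that is superlinear in its number of edges?

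\para{Expanding complexes.}
The groups of Lemma~\ref{lem:rabin} split as amalgams, which sufficiently strong spectral expansion of the links would forbid. Can a simply connected complex whose links are very good expanders have a superquadratic number of essential triangles?

\end{document}
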